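\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\wt}{\operatorname{wt}}
\begin{document}
\title{Below the Area Law, the Interchange Law Forces Commutative Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An embedding of $D$-dimensional arrays is compositional if, along every axis, the embedding of a concatenation is determined by the embeddings and shapes of its two parts. Godavarti constructed such embeddings as sums $\sum_p R_1^{p_1}\cdots R_D^{p_D}v_p$ with fixed commuting operators $R_i$. We prove a converse for arbitrary embeddings of discrete data, with no assumption of linearity, continuity, invertibility or units. Let $D\ge2$, and suppose that the embedding of a random cube of side $n$ carries $o(n^{D-1})$ bits beyond a boundary layer of fixed width. Then, in almost every context, it detects exactly the same finite changes as a sum of local features twisted by commuting automorphisms of an abelian group. The threshold $n^{D-1}$ is sharp.

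For cancellative embeddings the description is exact on all arrays. In the plane, the sum is determined by finitely many Fourier coefficients with polynomial weights, so a cancellative embedding needs either $O(\log n)$ or $\Omega(n)$ bits. The theorem also shows that reversible lattice dynamics with $\exp(o(n^{D-1}))$ sectors are, almost everywhere, constrained only by additive conservation laws.
\end{abstract}

\section{Introduction}
In the framework of Godavarti \cite{G25}, each element of a sequence may carry its own operator. For arrays with two or more axes, the framework imposes a single operator per axis and requires these operators to commute. This secures the interchange law, but the contents of the array then combine only by addition. It is natural to ask whether some other construction, with different states and different operations, could keep the freedom of the one-dimensional case.

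We determine the cost of that freedom. It is an \emph{area law}: of order $n^{D-1}$ bits for a cube of side $n$. Below this cost, an abelian group and its commuting generators can be recovered from the embedding itself, and they account for everything it retains about a finite change deep inside a typical array (Theorem~\ref{thm:main}). This remains true if the embedding may store the boundary of the array free of charge. The only effect of that allowance is to replace features of single entries by features of small patches.

\section{Background and Related Work}
\subsection{Interchange Laws}
Two unital operations satisfying interchange coincide and are commutative \cite{EH}. Kock \cite{Kock} showed that some commutativity persists without units, and that cancellative double semigroups are commutative; see also \cite{BM}. These results concern operations defined on all pairs. Arrays compose only when their shapes match, and then the conclusion fails: the structures of \cite{G25} are cancellative and non-commutative.

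Within the vector--matrix format, \cite{G26} shows that path independence is equivalent to commutation of the generators. Here the format itself is part of the conclusion. Diehl \cite{Diehl} builds non-abelian aggregations of images from crossed modules by keeping data on the boundary. Our boundary allowance covers such constructions when the crossed module is finite.

\subsection{Sketches and Hash Functions}
Strings have additive fingerprints \cite{KR} and also non-abelian hash functions compatible with concatenation \cite{TZ}. The former extend to arrays. The closest precedents in spirit for our theorem are the reductions of turnstile streaming algorithms to linear sketches \cite{Gan,LNW}. There the input already lies in an abelian group and every update has an inverse. Our inputs have no such structure. Lemma~\ref{lem:comp} adapts the standard information argument for the index problem of one-way communication; see \cite{KNR} for that problem.

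\subsection{Cocycles and Conservation Laws}
Schmidt \cite{Sch}, extending work of Kammeyer, proved that sufficiently regular cocycles of many $\Z^D$-shifts are cohomologous to homomorphisms when $D\ge2$. That is a related rigidity phenomenon, in which the group and the cocycle are given. We must construct both and prove that the cocycle is local. The last step, from a local cocycle to a sum over patches, is the M\"obius inversion proof of the Hammersley--Clifford theorem \cite{Gri,CM}. In physics, such twisted sums appear as spatially modulated conserved charges \cite{SLRP,LSPR}.

\section{The One-Dimensional Case}\label{sec:one}
Let $\Gamma$ be the group of pairs $(a,A)$ with $a\in\mathbb F_3$ and $A\in\mathbb F_3^\times$, under the product used in \cite{G25}:
\[
(a,A)\circ(b,B)=(a+Ab,\;AB).
\]
It is non-abelian of order six. Sending a word over $\Gamma$ to its product gives a compositional embedding with six states. Whether two distant changes cancel depends on the letters between them, so this embedding is not additive.

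It extends to $D$ dimensions by recording the product along every line parallel to the first axis. We call this the \emph{row embedding}. It uses $n^{D-1}\log_26$ bits on a cube of side $n$. We will show that this order of growth cannot be avoided.

\section{Theorems and Proofs}
\subsection{The Main Theorem}
Fix $D\ge2$ and a finite or countable alphabet $\Sigma$. A \emph{box} is a product of $D$ nonempty finite intervals of $\Z$. An \emph{array} is a map from a box to $\Sigma$, identified with its translates. Its \emph{shape} is the list of its side lengths. If the shapes of $u$ and $v$ agree off axis $i$, then $u\circ_i v$ denotes their concatenation along that axis.

A map $E$ from arrays to any set is \emph{compositional} if, for each $i$, the value $E(u\circ_i v)$ is determined by $E(u)$, $E(v)$ and the two shapes. The induced operations on pairs (shape, value) are associative and satisfy interchange. Conversely, any such operations, together with a value for each letter, define a compositional embedding.

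A \emph{configuration} is an element $x\in\Sigma^{\Z^D}$. We write $x_A$ for its restriction to $A$, and $\Delta(x,y)=\{p:x_p\ne y_p\}$. When $\Delta(x,y)$ is finite, put
\[
x\sim y\quad\Longleftrightarrow\quad E(x_Q)=E(y_Q)\text{ for some box }Q\supseteq\Delta(x,y).
\]
Any larger box is obtained from $Q$ by at most $2D$ concatenations, so the equality persists on larger boxes. Thus $\sim$ is a translation-invariant equivalence relation. It records the changes that $E$ does not detect once enough context is included.

Distances are taken in the maximum norm. Fix an integer $w\ge0$, and define:
\begin{itemize}
\item $\Nb(A)$, the set of sites within distance $w$ of $A$;
\item $\partial_wQ=Q\cap\Nb(\Z^D\setminus Q)$, the \emph{collar} of a box $Q$, which is empty if $w=0$;
\item $W=\{0,\dots,w\}^D$, the \emph{window}.
\end{itemize}
Let $X$ be a random configuration with independent, identically distributed entries, each letter having positive probability. ``Almost every'' refers to the law of $X$. For a cube $Q$ of side $n$, let
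\[
h_w(n)=H\big(E(X_Q)\mid X_{\partial_wQ}\big)
\]
be the conditional Shannon entropy in bits. If $E$ takes at most $2^{b}$ values on cubes of side $n$, then $h_w(n)\le b$ for every $w$.

\begin{theorem}[Rigidity Below the Area Law]\label{thm:main}
Let $E$ be compositional, and suppose that
\begin{equation}\label{eq:sub}
\liminf_{n\to\infty}\frac{h_w(n)}{n^{D-1}}=0.
\end{equation}
Then there are an abelian group $M$, commuting automorphisms $R_1,\dots,R_D$ of $M$, and a map $\varphi:\Sigma^W\to M$ with the following properties. Write $R^p=R_1^{p_1}\cdots R_D^{p_D}$, and for finite $\Delta(x,y)$ put
\begin{equation}\label{eq:c}
c(x,y)=\sum_{p\in\Z^D}R^p\big(\varphi(y_{p+W})-\varphi(x_{p+W})\big).
\end{equation}
\begin{itemize}
\item[(i)] For all $x$ and $y$, if $x\sim y$ then $c(x,y)=0$.
\item[(ii)] For almost every $x$, and every $y$ with $\Delta(x,y)$ finite, if $c(x,y)=0$ then $x\sim y$.
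\end{itemize}
\end{theorem}

We first use \eqref{eq:sub} to cancel any given change by distant copies of that change or its reverse. These cancellations show that, almost surely, whether a change is detected depends only on the entries near it. We then use them as registers that keep count of changes, and the counts give the group $M$. We assume \eqref{eq:sub} until the proof is complete.

\subsection{Compensation Along a Hyperplane}
Let $u\ne v$ be arrays on a box $B$, and let $S$ be the set where they differ. Choose an axis $i$ and an integer $L$ at least as large as every side of $B$. Put
\[
\Lambda=\{\lambda\in L\Z^D:\lambda_i=0\}.
\]
The blocks $\lambda+B$, $\lambda\in\Lambda$, are disjoint. Call $\lambda$ \emph{active} in a configuration if its block shows $u$ or $v$. To \emph{toggle} an active point is to replace one of these arrays by the other. Let $\Pi$ be either of the half-spaces
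\[
\{p:p_i\le\max_{s\in S}s_i+w\},\qquad \{p:p_i\ge\min_{s\in S}s_i-w\}.
\]

\begin{lemma}\label{lem:comp}
For almost every $x$ that agrees with $u$ on $B\cap\Pi$, there is a finite set $T\subseteq\Lambda\setminus\{0\}$ of active points such that $x\sim x'$, where $x'$ is obtained from $x$ by writing $v$ on $S$ and toggling $T$.
\end{lemma}

\begin{proof}
Put $B^-=B\cap\Pi$ and $B^+=B\setminus\Pi$. Let $A_0$ be the set of configurations $x$ that agree with $u$ on $B^-$ and for which no finite set $T\subseteq\Lambda\setminus\{0\}$ of active points gives
\[
E(x_Q)=E(x'_Q)\quad\text{for some box $Q$ with }\Delta(x,x')\subseteq Q\subseteq\Pi.
\]
It suffices to show that $\alpha=\mathbb P(X\in A_0)$ is zero.

The event $A_0$ depends only on the entries in $\Pi$ and in the blocks $\lambda+B$ with $\lambda\ne0$. It is therefore independent of the entries in $B^+$. Let $\beta>0$ be the probability that $X$ agrees with $u$ on $B^+$. For $\lambda\in\Lambda$, let $A_\lambda$ be the translate of $A_0$ by $\lambda$. Then
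\begin{equation}\label{eq:ab}
\mathbb P\big(X\in A_\lambda\text{ and }X_{\lambda+B}=u\big)=\alpha\beta .
\end{equation}

Take a cube $Q\subseteq\Pi$ of side $n$ with one face in the boundary layer of $\Pi$. Let $J$ consist of the $\lambda\in\Lambda$ for which $\lambda+B^-\subseteq Q$ and $\lambda+S$ misses $\partial_wQ$. Every set $\lambda+S$ is at distance $w+1$ from the complement of $\Pi$. Hence $|J|=(1+o(1))(n/L)^{D-1}$.

Let $G$ be the set of points of $J$ that are active in $X$. Let $\mathcal F$ be the $\sigma$-field generated by $G$ and the entries outside $\bigcup_{\lambda\in G}(\lambda+S)$. Given $\mathcal F$, the blocks indexed by $G$ are independent. Each shows $u$ or $v$, with fixed probabilities whose maximum is some $\theta<1$. The entries in the collar are $\mathcal F$-measurable, so
\[
H(E(X_Q)\mid\mathcal F)\le h_w(n).
\]

Call $\lambda\in G$ \emph{pinned} if toggling any subset of $G$ that contains $\lambda$ changes $E(X_Q)$. Let $Z$ be the number of pinned points. Every assignment of $u$ and $v$ to $G$ that gives the observed value of $E(X_Q)$ agrees with $X$ at the pinned points. The conditional probability of that value is thus at most $\theta^Z$. Taking logarithms and expectations gives
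\[
\mathbb E[Z]\log_2(1/\theta)\le h_w(n).
\]
If $\lambda\in J$ and the event in \eqref{eq:ab} occurs, then $\lambda$ is pinned, because $Q\subseteq\Pi=\lambda+\Pi$. Therefore $\alpha\beta|J|\log_2(1/\theta)\le h_w(n)$, and \eqref{eq:sub} gives $\alpha=0$.
\end{proof}

The event $X_B=u$ has positive probability. Taking $S$ to be a single site therefore gives the following.

\begin{corollary}\label{cor:comp}
Suppose that $u$ and $v$ differ only at $q\in B$. For every axis $i$ and every $L$ as above, there are configurations $z\sim z'$ with $z_B=u$ and $z'_B=v$, where $z'$ arises from $z$ by toggling finitely many active points. In particular, $\Delta(z,z')\subseteq q+\Lambda$.
\end{corollary}

\subsection{Independence of Context}
Call a pair $(u,v)$ of arrays on a box $B$ a \emph{move} if, for almost every filling of the complement of $B$, the two resulting configurations are related by $\sim$. Write $x\equiv y$ if $(x_B,y_B)$ is a move for some box $B\supseteq\Delta(x,y)$.

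Every finite pattern has positive probability, so extending both sides of a move by the same entries gives a move. It follows that $\equiv$ is a translation-invariant equivalence relation. There are only countably many moves, each with a null set of exceptions. Hence there is a set $\Omega$ of full measure such that
\begin{equation}\label{eq:omega}
x\sim y\ \Longrightarrow\ x\equiv y,\qquad\qquad
x\in\Omega,\ x\equiv y\ \Longrightarrow\ x\sim y .
\end{equation}
It remains to find $M$, $R_i$ and $\varphi$ such that $x\equiv y$ exactly when $c(x,y)=0$.

For a nonempty finite set $S$, let $S^\square$ be the smallest box containing $\Nb(S)$.

\begin{lemma}\label{lem:box}
If $x\equiv y$ and $S=\Delta(x,y)\neq\emptyset$, then $(x_{S^\square},y_{S^\square})$ is a move. Thus the relation $x\equiv y$ survives any common alteration of $x$ and $y$ outside $S^\square$.
\end{lemma}

\begin{proof}
Let $(u,v)$ be a move on a box $B\supseteq S^\square$, with difference set $S$. We show that its restriction to $B\cap\Pi$ is a move, for each of the $2D$ half-spaces $\Pi$ considered above. Restricting to each in turn then leaves $S^\square$.

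Let $z$ agree with $u$ on $B\cap\Pi$, and let $z''$ be obtained from $z$ by writing $v$ on $S$. For almost every such $z$, Lemma~\ref{lem:comp} gives $z\sim z'$, where $z'$ is $z''$ with finitely many active points toggled. Each toggle applies a translate of the move $(u,v)$ or of its reverse. Hence $z\equiv z'\equiv z''$. Almost every such $z$ lies in $\Omega$, and then $z\sim z''$.
\end{proof}

The box $S^\square$ may contain many sites far from $S$. The next proposition removes the dependence on those sites. It fails for the row embedding.

\begin{proposition}[Locality]\label{prop:local}
The relation $x\equiv y$ survives any common alteration of $x$ and $y$ outside $\Nb(\Delta(x,y))$.
\end{proposition}

\begin{proof}
We may assume that $S=\Delta(x,y)$ is nonempty. By Lemma~\ref{lem:box}, only finitely many sites need attention, so it suffices to alter one site $q\notin\Nb(S)$. Let $x'$ and $y'$ be $x$ and $y$ with the same new letter at $q$.

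Choose a box $B\supseteq S^\square\cup\{q\}$, with longest side $\ell$, and put $L=\ell+w$. For an axis $i$ to be chosen, Corollary~\ref{cor:comp} gives $z\equiv z'$ with
\[
z_B=x_B,\qquad z'_B=x'_B,\qquad \Delta(z,z')\subseteq q+\{\lambda\in L\Z^D:\lambda_i=0\}.
\]
Let $\hat z$ and $\hat z'$ be $z$ and $z'$ with $y_S$ written on $S$. Lemma~\ref{lem:box} and $x\equiv y$ give $z\equiv\hat z$. Suppose we know that
\begin{equation}\label{eq:hat}
\hat z\equiv\hat z'.
\end{equation}
Then $z'\equiv z\equiv\hat z\equiv\hat z'$. The two ends of this chain differ exactly on $S$ and restrict on $B$ to $x'_B$ and $y'_B$. Lemma~\ref{lem:box} then gives $x'\equiv y'$, as required. We prove \eqref{eq:hat} in two stages.

\paragraph{Separated Case:}
Suppose that a single axis $i$ satisfies $|s_i-q_i|>w$ for all $s\in S$. Use that axis above. The box $\Delta(z,z')^\square$ lies in the slab $\{p:|p_i-q_i|\le w\}$, which misses $S$. Lemma~\ref{lem:box}, applied to $z\equiv z'$, gives \eqref{eq:hat}.

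We have now proved the following for every equivalent pair. A site may be altered whenever, along some one axis, it is more than $w$ away from every site of the difference set.

\paragraph{General Case:}
Use any axis $i$. For each $s\in S$ there is an axis $j$ with $|s_j-q_j|>w$, since $q\notin\Nb(S)$. Also $|s_j-q_j|<\ell$. By the choice of $L$,
\[
|s_j-r_j|>w\qquad\text{for all }r\in q+L\Z^D .
\]
The separated case therefore applies to the pair $z\equiv z'$ and the site $s$. Altering $s$ in both configurations leaves their difference set unchanged. We may thus alter the sites of $S$ one at a time, which gives \eqref{eq:hat}.
\end{proof}

\subsection{Construction of the Generators}
A \emph{flip} is a triple $f=(p,u,v)$, where $u$ and $v$ are patterns on $\Nb(p)$ that differ exactly at $p$. Its reverse is $\bar f=(p,v,u)$. Let $F$ be the abelian group generated by all flips, subject to $\bar f=-f$. It is free on one flip from each pair $\{f,\bar f\}$.

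A \emph{path} is a finite sequence of configurations in which consecutive terms differ at one site. Each step performs a flip, and the \emph{weight} $\wt(\gamma)\in F$ of a path $\gamma$ is the sum of its flips. Let $K$ be the subgroup generated by the weights of all paths whose endpoints are related by $\equiv$. Define
\[
M=F/K .
\]
Translations act on $F$ and preserve $K$. The unit translations therefore induce commuting automorphisms $R_1,\dots,R_D$ of $M$.

For finite $\Delta(x,y)$, let $c(x,y)\in M$ be the class of the weight of a path from $x$ to $y$. This does not depend on the path, since closed paths have weight in $K$. We have $c(x,z)=c(x,y)+c(y,z)$, and translating both arguments by $p$ applies $R^p$ to the value. Formula \eqref{eq:c} will be derived in the next subsection.

\begin{proposition}\label{prop:kernel}
For finite $\Delta(x,y)$, we have $x\equiv y$ if and only if $c(x,y)=0$.
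\end{proposition}

\begin{proof}
The forward implication holds by the definition of $K$. For the converse, we must realize a formal relation in $F$ by actual changes to a configuration.

\paragraph{Registers:}
Let $f=(p,u,v)$ be a flip, and let $A\supseteq\Nb(p)$ be finite. Apply Corollary~\ref{cor:comp} with $B=\Nb(p)$. It gives $z\equiv z'$ with $\Delta(z,z')=\{p\}\cup T$, where $p\notin T$. If $L$ is large, then $V=\Nb(T)$ misses $A$. We call $V$ a \emph{register} for $f$, with \emph{state $0$} the pattern $z_V$ and \emph{state $1$} the pattern $z'_V$. If $V$ is empty, the two states are formal labels and the argument is unchanged.

Registers have two properties.
\begin{itemize}
\item[(a)] Suppose that a configuration shows $u$ on $\Nb(p)$ and state $0$ on $V$. Performing $f$ and switching the register to state $1$ preserves its $\equiv$-class. So does the reverse operation.
\item[(b)] In any configuration where two disjoint registers for $f$ are in opposite states, exchanging their states preserves the $\equiv$-class.
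\end{itemize}
Property (a) is Proposition~\ref{prop:local} applied to $z\equiv z'$. For (b), suppose first that $\Nb(p)$ shows $u$. Perform $f$ using the register in state $0$, and then perform $\bar f$ using the other register. The net effect is the exchange. The $w$-neighborhood of its difference set is the union of the two registers, which misses $\Nb(p)$. Proposition~\ref{prop:local} therefore removes the assumption on $\Nb(p)$.

\paragraph{Realizing a Relation:}
Suppose that $c(x,y)=0$, and let $\gamma$ be a path from $x$ to $y$. Reversing a path negates its weight. Hence there are paths $\gamma_j$ from $x_j$ to $y_j$, with $x_j\equiv y_j$, such that
\begin{equation}\label{eq:rel}
\wt(\gamma_1)+\dots+\wt(\gamma_k)+\wt(\gamma)=0\quad\text{in }F.
\end{equation}
Let $B$ be a box containing the $w$-neighborhood of every site changed on any of these paths. Overwrite all configurations on each $\gamma_j$ by $x$ outside $B$. This preserves the weights and, by Proposition~\ref{prop:local}, the relations $x_j\equiv y_j$. Choose paths $\delta_j$ from $x$ to $x_j$ that change only sites of $B$.

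Let $f_1,\dots,f_r$ be the basis elements of $F$ that occur, in either direction, on $\gamma$, the $\gamma_j$ or the $\delta_j$. Let $m$ exceed twice the total length of these paths. Choose $2m$ registers for each $f_t$, all disjoint from one another and from $\Nb(B)$. This can be done successively, since a register can avoid any given finite set.

Let $s$ be a configuration equal to $x$ outside $B$, and let $\nu=\sum_t\nu_tf_t$ with all $|\nu_t|\le m$. Overwrite the registers in $s$ so that $m+\nu_t$ of those for $f_t$ are in state $1$ and the others are in state $0$. Denote the $\equiv$-class of the result by $[s;\nu]$. By (b), it does not depend on which registers are put in state $1$.

By (a), following one of our paths, in either direction, while adding its weight to $\nu$ leaves this class unchanged. By Proposition~\ref{prop:local}, $[x_j;\nu]=[y_j;\nu]$. Thus
\begin{align*}
[x;\nu]&=[x_j;\ \nu+\wt(\delta_j)]\\
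&=[y_j;\ \nu+\wt(\delta_j)+\wt(\gamma_j)]\\
&=[x_j;\ \nu+\wt(\delta_j)+\wt(\gamma_j)]=[x;\ \nu+\wt(\gamma_j)].
\end{align*}
Start at $\nu=0$, do this for $j=1,\dots,k$, and then follow $\gamma$. Fewer than $m$ flips are performed, so a register in the required state is always available. Equation \eqref{eq:rel} gives $[x;0]=[y;0]$. We may represent these two classes with identical register contents. The registers lie outside $\Nb(\Delta(x,y))$, so Proposition~\ref{prop:local} gives $x\equiv y$.
\end{proof}

\subsection{Construction of the Local Features}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:omega} and Proposition~\ref{prop:kernel}, it remains only to write $c$ in the form \eqref{eq:c}.

Call one letter blank, and let $o$ be the all-blank configuration. For finite $A$, let $x^A$ equal $x$ on $A$ and be blank elsewhere. Put
\[
U_A(x)=\sum_{C\subseteq A}(-1)^{|A\setminus C|}\,c(o,x^C).
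\]
This depends only on $x_A$. It vanishes if $A$ is empty or if $x$ is blank at some site of $A$.

It also vanishes if $A$ contains two sites $p,q$ at distance greater than $w$. Indeed, up to sign, the terms group into the differences
\[
c\big(x^{C\cup\{q\}},x^{C\cup\{p,q\}}\big)-c\big(x^{C},x^{C\cup\{p\}}\big),\qquad C\subseteq A\setminus\{p,q\}.
\]
Since $q\notin\Nb(p)$, the two terms are either both zero or the class of the same flip.

A nonempty set $A$ of diameter at most $w$ lies in $\min A+W$, where $\min A$ is its coordinatewise minimum. Define
\[
\varphi(x_W)=\sum_{\emptyset\ne A\subseteq W,\ \min A=0}U_A(x).
\]
If $x$ has finitely many nonblank entries, M\"obius inversion and translation give
\[
c(o,x)=\sum_AU_A(x)=\sum_pR^p\varphi(x_{p+W}).
\]
For general $x$ and $y$ with finite difference set, take $A=\Nb(\Delta(x,y))$. A path that changes only sites of $\Delta(x,y)$ shows that
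\[
c(x,y)=c(x^A,y^A)=c(o,y^A)-c(o,x^A).
\]
Every translate of $W$ that meets $\Delta(x,y)$ lies in $A$, so \eqref{eq:c} follows.
\end{proof}

\subsection{Sharpness}
\begin{proposition}\label{prop:sharp}
For every $D\ge2$, the row embedding has $h_0(n)\le n^{D-1}\log_26$, and it satisfies the conclusion of Theorem~\ref{thm:main} for no window size.
\end{proposition}

\begin{proof}
The bound was noted in Section~\ref{sec:one}. Suppose that the conclusion holds for some $w$. Choose non-commuting $g,g'\in\Gamma$. Consider a row segment of length $2w+3$ whose middle entry is $t$ and whose other entries are the identity. Change its two end entries to $g$ and $g^{-1}$.

No translate of $W$ meets both the middle and an end, so the value of $c$ for this change does not depend on $t$. If $t$ is the identity, the change is undetected, and (i) gives $c=0$ in every context. If $t=g'$, the change is detected in every context, because $gg'g^{-1}\ne g'$. This contradicts (ii) on a set of positive measure.
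\end{proof}

The words ``almost every'' are also necessary. Let $E$ be the largest entry of a binary array. In almost every configuration no finite change is detected, which forces $c=0$ identically. Yet $E$ detects a change to the all-zero configuration.

Finally, the features must be allowed to see patches. For an array $u$ on $Q=\prod_i\{0,\dots,n_i-1\}$, put
\begin{equation}\label{eq:Phi}
\Phi(u)=\sum_{p:\ p+W\subseteq Q}R^p\varphi(u_{p+W}).
\end{equation}
For any $M$, $R_i$ and $\varphi$, the map $u\mapsto(u_{\partial_wQ},\Phi(u))$ is compositional, since a window crossing a seam lies in the two collars. Its relation $\sim$ is exactly $c=0$, and it satisfies \eqref{eq:sub} whenever $M$ is finite.

\section{Cancellative Embeddings as a Special Case}
Call $E$ \emph{$w$-cancellative} if the following holds for all arrays $u,v$ on the same box with the same collar: if extending them by the same entries to a larger box gives equal embeddings, then $E(u)=E(v)$. For $w=0$, this is ordinary left and right cancellation along every axis, for arrays of equal shape. We then say simply \emph{cancellative}.

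\begin{theorem}\label{thm:canc}
Let $E$ be compositional and $w$-cancellative, and assume \eqref{eq:sub}. Then, with $\Phi$ as in \eqref{eq:Phi}, all arrays $u,v$ with the same shape and collar satisfy
\[
E(u)=E(v)\iff\Phi(u)=\Phi(v).
\]
If $w=0$, the states of each shape can therefore be renamed as elements of $M$ so that composition becomes
\[
(a;\,\dots,n_i,\dots)\circ_i(b;\,\dots,k_i,\dots)=(a+R_i^{n_i}b;\,\dots,n_i+k_i,\dots).
\]
\end{theorem}

\begin{proof}
Extend $u$ to a configuration $x\in\Omega$, and let $y$ be $x$ with $u$ replaced by $v$. Since the collars agree, every window meeting $\Delta(x,y)$ lies in the box of $u$. Hence $c(x,y)=\Phi(v)-\Phi(u)$. By Theorem~\ref{thm:main}, this vanishes exactly when $x\sim y$. By cancellation, $x\sim y$ exactly when $E(u)=E(v)$. For $w=0$, the composition formula follows from \eqref{eq:Phi}.
\end{proof}

The last formula is the composition rule of \cite{G25}, with an abelian group in place of a vector space. So that rule is the only cancellative one below the area law. The row embedding is cancellative, so the threshold is sharp here too.

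In particular, a cancellative hash of arrays that has a fixed digest length and composes along every axis is an additive fingerprint in the manner of Karp and Rabin. The non-abelian hashes of \cite{TZ} have no such extension to images.

The case $D=2$, $w=1$ applies to the aggregations of \cite{Diehl} over a finite crossed module, when edge and face labels are fixed functions of the incident pixels. Let $E$ record the boundary pixels and the composite $2$-cell. Then $h_1$ is bounded, and $E$ is $1$-cancellative because $2$-cells are invertible. Given its boundary pixels, the aggregate of an image thus carries exactly the information in a twisted sum over its $2\times2$ patches.

\section{The Planar Case and the Discrete Fourier Transform}
The discrete Fourier transform appears in \cite{G25} as one instance of the framework. For images below the area law, Fourier coefficients with polynomial weights determine every instance.

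\begin{theorem}\label{thm:plane}
In Theorem~\ref{thm:main}, let $D=2$ and let $\Sigma$ be finite. Then the group $M$ constructed above is finitely generated, and there are $N,k\ge1$ with
\[
(R_1^N-I)^k=(R_2^N-I)^k=0 .
\]
Consequently $\Phi(u)$ is determined by the finitely many numbers
\begin{equation}\label{eq:dft}
\sum_{p:\ u_{p+W}=\sigma}p_1^{a}\,p_2^{b}\;e^{2\pi\mathrm i(\xi_1p_1+\xi_2p_2)/N},
\qquad \sigma\in\Sigma^W,\quad 0\le a,b<k,\quad \xi\in(\Z/N)^2,
\end{equation}
and it takes at most $n^{O(1)}$ values on $n\times n$ arrays.
\end{theorem}

\begin{proof}
The classes of the finitely many flips at the origin generate $M$ as a module over $\Z[R_1^{\pm1},R_2^{\pm1}]$. Let $m$ be the class of such a flip, let $j\in\{1,2\}$, and let $L\ge2w+1$. Apply Corollary~\ref{cor:comp} to this flip, with $\Lambda$ along axis $j$. Each toggle is a translate of the flip or of its reverse. Hence
\[
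0=c(z,z')=\sum_t\epsilon_tR_j^{Lt}m,\qquad \epsilon_t\in\{0,\pm1\},\quad\epsilon_0=1,
\]
with finitely many nonzero terms. So $g(R_j^L)m=0$ for a monic polynomial $g$ with coefficients in $\{0,\pm1\}$ and constant term $\pm1$.

One such relation for each axis expresses every $R^pm$ as an integer combination of a fixed finite set of them. Thus $M$ is a finitely generated abelian group.

Let $\zeta$ be an eigenvalue of $R_j$ on $M\otimes\mathbb C$. For fixed $L$, the product of the operators $g(R_j^L)$ over all the generators $m$ annihilates $M$. So $\zeta^L$ is a root of one of the polynomials $g$, which gives $|\zeta|^L<2$. As $L$ is arbitrarily large, $|\zeta|\le1$. The eigenvalues are nonzero algebraic integers, and their conjugates are again eigenvalues. Kronecker's theorem states that a nonzero algebraic integer whose conjugates all lie in the closed unit disc is a root of unity.

Choose $N$ so that all eigenvalues of $R_1^N$ and $R_2^N$ equal $1$, and so that both operators fix the finite torsion subgroup pointwise. Then both $R_j^N-I$ are nilpotent, say with $k$-th power zero. For $p=r+Nq$ with $r\in\{0,\dots,N-1\}^2$,
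\[
R^p=R^r\sum_{a,b<k}\binom{q_1}{a}\binom{q_2}{b}(R_1^N-I)^a(R_2^N-I)^b .
\]
Hence $\Phi(u)$ is determined by the sums of $p_1^ap_2^b$, for $a,b<k$, over the occurrences of each patch in each residue class modulo $N$. These are finitely many integers of size $n^{O(1)}$. Fourier inversion on $(\Z/N)^2$ recovers them from \eqref{eq:dft}.
\end{proof}

Theorems~\ref{thm:canc} and~\ref{thm:plane}, with $w=0$, give a gap in the possible sizes of an embedding.

\begin{corollary}
A cancellative compositional embedding of images over a finite alphabet either can be stored in $O(\log n)$ bits on all $n\times n$ images, or has entropy $\Omega(n)$ on a random one.
\end{corollary}

\section{Conservation Laws as a Special Case}
Consider a set of rewriting rules, each a pair of arrays of equal shape that may replace one another at any position. The \emph{sector} of an array is the set of arrays reachable from it by rewriting inside its box. Let $\Sigma$ be finite. Let $s_w(n)$ be the largest number of sectors met by the arrays on a cube of side $n$ that share a given collar of width $w$.

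\begin{corollary}
Let $D\ge2$, and suppose that $\liminf_n n^{1-D}\log s_w(n)=0$ for some $w$. Then there is a charge of the form \eqref{eq:c} that every rewrite conserves. Moreover, almost every configuration can be taken by finitely many rewrites to each of its finite modifications that conserves this charge. For $D=2$, the charge is determined by finitely many periodically weighted moments of local patterns.
\end{corollary}

\begin{proof}
The map sending an array to its sector is compositional, since the two parts of a concatenation can be rewritten separately. For this map, $x\sim y$ means that finitely many rewrites take $x$ to $y$. Also $h_w(n)\le\log_2s_w(n)$. Apply Theorems~\ref{thm:main} and~\ref{thm:plane}.
\end{proof}

Thus, if typical configurations face an obstruction to finite rearrangement that no finite-range additive charge explains, the dynamics must have $\exp(\Omega(n^{D-1}))$ sectors.

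\section{Conclusion}
For discrete data with at least two axes, commuting generators are forced below a sharp information threshold. An embedding that stores $o(n^{D-1})$ bits beyond its boundary detects, in almost every context, exactly what a twisted sum of local features detects. If the embedding is cancellative, this description holds for all arrays. In the plane, the sum reduces to finitely many weighted Fourier coefficients. At order $n^{D-1}$, content-dependent non-abelian composition becomes possible, and the row embedding attains it.

Without cancellation, Theorem~\ref{thm:main} does not bound the amount of context needed before a change with $c=0$ goes undetected. We leave open the problem of finding such a bound.

\end{document}
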